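\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,natbib}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf T}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newtheorem{proposition}{Proposition}[section]
\title{Classifying Cautious and Bold Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two binary forecasts miss the truth by opposite amounts, the logarithmic score selects the one with higher entropy, the spherical score selects the other, and the Brier score ties. We turn this result of Machete into a classification of all proper scoring rules on any number of categories, with no assumption of smoothness or symmetry. A rule consistently favours the flatter forecast if and only if its convex potential is a quadratic plus a function, with convex derivative vanishing at zero, of the Euclidean distance from the uniform distribution. Concave derivatives give the rules that favour the sharper forecast. With three or more categories, only the rules that always tie are consistent with Shannon entropy, even for arbitrarily small errors. The same holds for every R\'enyi entropy of finite positive order other than two. We also give a local criterion for general measures of uncertainty and extend the classification to density forecasts.
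\end{abstract}

\section{Introduction}
Probabilistic forecasts are usually judged by a scoring rule, which we regard as a loss. The rule is {\em proper} if the true distribution attains the smallest expected loss \citep{sav,gr,wz}. Propriety does not say how two wrong forecasts should be ordered, and proper rules do order them differently \citep{bickel,ms,patton}. A user who fears overconfidence more than vagueness would therefore like to know which rules share that attitude.

\citet{machete} made the question precise by comparing forecasts $p+\gamma$ and $p-\gamma$ when the truth is $p$. For two categories he proved that the logarithmic score selects the forecast with higher Shannon entropy, that the spherical score selects the one with lower entropy, and that the Brier score is indifferent. He obtained analogues for densities when $\gamma$ is odd and $\gamma$ and $p$ satisfy matching sign conditions. \citet{brt} later determined the direction of the asymmetry for several standard losses when the error lies in a location, scale or exponential family parameter. Both papers treat particular rules and particular kinds of error. The indifferent rules are understood in general, because indifference is symmetry of the associated divergence, and symmetry characterises quadratic potentials \citep{selten,bnn}. We know of no earlier classification of the rules that have a consistent preference.

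This paper gives that classification. We ask only that a rule respect majorization, so that its choice is prescribed just for those pairs on which all entropies agree. Our main result, Proposition~\ref{main}, lists the rules that do so. Each of them turns out to follow the Euclidean norm on {\em every} pair of forecasts. With two categories the Euclidean norm and Shannon entropy induce the same comparisons, and Machete's three rules are instances of the list. With more categories they do not, and we deduce that no proper rule has a consistent preference for higher or for lower Shannon entropy unless it always ties. (A different gap between two and three categories, concerning data processing, was found by \citealp{jiao}.) We then show that a smooth, strongly concave measure of uncertainty can govern the choices of some proper rule near a non-critical point exactly when its level sets there are quadrics.

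Section~\ref{sec:cat} treats categorical forecasts. It ends by finding all the linear smoothing operations that the logarithmic score always favours. Section~\ref{sec:dens} treats density forecasts, and Section~\ref{sec:disc} discusses the choice of a rule.

\section{Categorical Forecasts}\label{sec:cat}
Let $\Omega$ be the set of probability vectors with $m\ge2$ positive entries. Write $e_1,\dots,e_m$ for the standard basis, $u$ for the uniform forecast, $I$ for the identity matrix and $J$ for the matrix of ones. The Euclidean distance $r(f)=\|f-u\|$ ranges over $[0,R)$, where $R^2=1-1/m$, and $\|f\|^2=r(f)^2+1/m$. We call $\Sigma_a=\{f\in\Omega:r(f)=a\}$ a {\em sphere}. Derivatives on $\Omega$ are taken along vectors with zero sum.

A scoring rule assigns to $f\in\Omega$ a vector of losses $S(f)\in\R^m$, with expectation $S(f,p)=\langle S(f),p\rangle$ under $p$. If $S$ is proper, its {\em potential} $G(p)=-S(p,p)$ is convex and
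\[
S(f,p)=-G(f)-\langle\nabla G(f),p-f\rangle ,
\]
where $\nabla G(f)$ denotes the subgradient selected by $S$. Every convex function is such a potential, and strict convexity corresponds to strict propriety \citep{sav,gr}. We use the following facts from \citet[Sections 10, 24 and 25]{rock}. The function $G$ is locally Lipschitz and differentiable almost everywhere. It is differentiable at any point where it has two-sided derivatives along a basis. Its subgradients, and hence $S$, are locally bounded, and are continuous at every point where $G$ is differentiable.

Any two forecasts $f,g$ have opposite errors from $p=(f+g)/2$. We therefore study
\begin{equation}\label{delta}
\Delta(f,g)=S(f,p)-S(g,p)=\tfrac12\langle\nabla G(f)+\nabla G(g),f-g\rangle-G(f)+G(g),
\end{equation}
which is positive when $g$ is preferred.

Say that $g$ is {\em flatter} than $f$, written $g\prec f$, if
\begin{equation}\label{major}
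\sum_i(g_i-t)_+\le\sum_i(f_i-t)_+\quad\text{for all }t>0,
\end{equation}
with strict inequality for some $t$. This is strict majorization. Equivalently, $g=Kf$ for a doubly stochastic $K$, and $g$ is not a permutation of $f$ \citep{moa}. Moving a non-uniform forecast towards $u$ makes it flatter. In the other direction,
\begin{equation}\label{sharpen}
f\prec f^t:=(1-t)f+te_i\qquad\text{if }0<t<1\text{ and }f_i=\max_jf_j .
\end{equation}
An {\em entropy} is a continuous, permutation invariant function $H$ with $H(g)>H(f)$ whenever $g\prec f$. Examples are the R\'enyi entropies $H_\alpha(f)=(1-\alpha)^{-1}\log\sum_if_i^\alpha$, $0<\alpha<\infty$, where $H_1$ means Shannon entropy. Note that $H_2(f)=-\log\|f\|^2$.

We call $S$ {\em cautious} if $\Delta(f,g)\ge0$ whenever $g\prec f$. For any function $H$, we call $S$ {\em $H$-cautious} if $\Delta(f,g)\ge0$ whenever $H(g)>H(f)$. The terms {\em bold} and {\em $H$-bold} are defined with $\Delta(f,g)\le0$. A rule that is $H$-cautious for even one entropy is cautious.

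\subsection{Quadratic scoring rules}
Call $S$ {\em quadratic} if $G$ is a polynomial of degree at most two. On $\Omega$ such a polynomial equals $f\tr Af$ for a unique symmetric matrix $A$. The Brier score and the Ranked Probability Score are quadratic. The right side of (\ref{delta}) is the error of the trapezoidal rule for the integral of $\nabla G$ from $g$ to $f$. It therefore vanishes for quadratic rules, and is unchanged when a quadratic is added to $G$.

We need a converse that applies to small sets of ties. Put $V(f)=-\frac12[S(f)+S(f,f)\mathbf 1]$, where $\mathbf 1$ is the vector of ones. For $v$ with zero sum, the definitions give
\begin{equation}\label{V}
\begin{gathered}
G(f)=\langle V(f),f\rangle,\qquad \langle\nabla G(f),v\rangle=2\langle V(f),v\rangle,\\
\Delta(f,g)=\langle V(g),f\rangle-\langle V(f),g\rangle .
\end{gathered}
\end{equation}

\begin{proposition}\label{ties}
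If $L\subset\Omega$ spans $\R^m$ and $\Delta=0$ on $L\times L$, there is a unique symmetric matrix $A$ with $V(f)=Af$ for all $f\in L$.
\end{proposition}
The case $L=\Omega$ is the known fact that the indifferent rules are the quadratic ones.

\begin{proof}
Choose a basis $g_1,\dots,g_m$ from $L$ and define $Ag_i=V(g_i)$. By (\ref{V}), $\langle Ag_i,g_j\rangle=\langle Ag_j,g_i\rangle$, so $A$ is symmetric. For $f\in L$ and every $i$ we have $\langle V(f),g_i\rangle=\langle V(g_i),f\rangle=\langle Af,g_i\rangle$.
\end{proof}

\subsection{Radial scoring rules}
We next consider potentials $G(f)=Q(f)+\psi(r(f))$ with $Q$ quadratic. The two summands need not be convex separately. Write $k=\psi'$ and
\[
T(b,a)=\frac{a-b}{2}\,[k(a)+k(b)]-\int_b^ak(t)\,\ud t .
\]
Let $a=r(f)$ and $b=r(g)$ be positive points where $k$ exists, and let $\theta$ be the angle between $f-u$ and $g-u$. The gradient of $\psi(r)$ at $f$ is $k(a)(f-u)/a$. Substituting in (\ref{delta}) gives
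\begin{equation}\label{radial}
\Delta(f,g)=T(b,a)+\frac{ab(1-\cos\theta)}{2}\left(\frac{k(a)}{a}-\frac{k(b)}{b}\right).
\end{equation}
If $k$ is convex, then $T(b,a)\ge0$ for $b<a$ by the Hermite--Hadamard inequality. The converse is classical for continuous $k$, and we need it without that assumption.

\begin{proposition}\label{trap}
Let $\psi$ be a convex function plus a quadratic on an open interval. If $T(b,a)\ge0$ for all points $b<a$ where $k=\psi'$ exists, then $\psi$ is $C^1$ and $k$ is convex. If instead $T(b,a)\le0$ at all such points, then $\psi$ is $C^1$ and $k$ is concave.
\end{proposition}
\begin{proof}
The derivative exists off a countable set and has one-sided limits everywhere. Fix $t$ and let $\varepsilon\downarrow0$ outside a countable set. Then
\[
\frac{T(t-2\varepsilon,t+\varepsilon)}{\varepsilon}\to\frac{k(t+)-k(t-)}2,\qquad
\frac{T(t-\varepsilon,t+2\varepsilon)}{\varepsilon}\to-\frac{k(t+)-k(t-)}2 .
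\]
Since $T$ has one sign, $k$ has no jump, so $\psi$ is $C^1$. If $k$ is not convex, it exceeds one of its chords somewhere. By continuity there is then an interval $[b,a]$ on which $k$ equals that chord at the ends and exceeds it inside, so $T(b,a)<0$. The concave case is the same.
\end{proof}

Call $k$ a {\em convex profile} if $k$ is convex and $k(t)/t$ is non-decreasing, and a {\em concave profile} if $-k$ is a convex profile. On a line through $u$, the convex function $G$ is a quadratic plus $\psi(|t|)$. Hence
\begin{equation}\label{origin}
0\le k(0+)<\infty,\qquad \nabla G(u)=\nabla Q(u)+w\quad\text{with }\|w\|\le k(0+).
\end{equation}
For a proper rule, therefore, $k$ is a convex profile exactly when it is convex and $k(0+)=0$. It is a concave profile exactly when it is concave.

\begin{proposition}\label{suff}
Let $S$ be proper with $G=Q+\psi(r)$, and let $\|f\|>\|g\|$. Then $\Delta(f,g)\ge0$ if $k$ is a convex profile on $(0,R)$, and $\Delta(f,g)\le0$ if $k$ is a concave profile. The inequality is strict if the profile is strictly convex or strictly concave.
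\end{proposition}
\begin{proof}
If $g\ne u$, both terms in (\ref{radial}) have the stated sign. If $g=u$, then (\ref{delta}) gives
\[
\Delta(f,u)=\tfrac12\left[ak(a)+\langle w,f-u\rangle\right]-\int_0^ak(t)\,\ud t .
\]
Put $k(0)=k(0+)$. By (\ref{origin}), this expression equals $T(0,a)$ for a convex profile and is at most $T(0,a)$ for a concave one. In the strict cases $T$ does not vanish.
\end{proof}

The spherical score has $G=\|f\|$ and the strictly concave profile $k(t)=t(t^2+1/m)^{-1/2}$. The binary logarithmic score has the strictly convex profile $k(t)=\sqrt2\,\mathrm{artanh}(\sqrt2\,t)$. This recovers the binary theorem of \citet{machete}. A strictly proper rule that strictly prefers the flatter forecast for every $m$ is
\begin{equation}\label{quartic}
S(f)_j=3\|f\|^4-4\|f\|^2f_j ,
\end{equation}
for which $G=\|f\|^4$ and $k(t)=4t(t^2+1/m)$.

\subsection{Arbitrary scoring rules}
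We shall show that there are no other examples. Two geometric facts are needed. By the {\em orbit} of $f$ we mean the set of its permutations $\sigma f$.

\begin{proposition}\label{geom}
(a) If $f\in\Omega$ has distinct entries, its orbit spans $\R^m$. The symmetric matrices $B$ with $g\tr Bg=0$ for all $g$ in the orbit are the multiples of $I-\|f\|^2J$.

(b) Let a function on $\Omega$ be locally Lipschitz and permutation invariant. If its gradient at almost every $f$ is a multiple of $f-u$, then it is a function of $r$.
\end{proposition}
\begin{proof}
(a) Let $\tau$ exchange coordinates $i$ and $j$. Then $f-\tau f=(f_i-f_j)(e_i-e_j)$, and these vectors together with $f$ span $\R^m$. For $g$ in the orbit,
\[
0=(g-\tau g)\tr B(g+\tau g)=(g_i-g_j)\,\langle(I+\tau)B(e_i-e_j),g\rangle .
\]
Thus $(I+\tau)B(e_i-e_j)=0$, which says that $B_{ii}=B_{jj}$ and $B_{li}=B_{lj}$ for $l\ne i,j$. So $B=c_1I+c_2J$, and the condition on the orbit becomes $c_1\|f\|^2+c_2=0$.

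(b) In polar coordinates about $u$ the angular derivatives vanish almost everywhere. The function is therefore locally constant on each $\Sigma_a$, $a>0$. For $f\in\Sigma_a$, take $f^t$ from (\ref{sharpen}). Since $r(f^t)>a$ for $0<t\le1$, the path $u+a(f^t-u)/r(f^t)$ stays in $\Sigma_a$. It joins $f$ to $u+a(e_i-u)/R$. By permutation invariance, the value at this end point does not depend on $i$.
\end{proof}

\begin{proposition}[Classification]\label{main}
For any $m\ge2$ and any proper scoring rule $S$ on $\Omega$, the following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is cautious;
\item[(b)] $S$ is $H_2$-cautious;
\item[(c)] $G(f)=Q(f)+\psi(\|f-u\|)$, where $Q$ is quadratic and $\psi'$ is a convex profile on $(0,R)$.
\end{enumerate}
The same equivalence holds with ``bold'' and ``concave'' in place of ``cautious'' and ``convex''.
\end{proposition}
The idea is that a cautious rule must tie on each orbit, so it agrees there with some quadratic rule. Propriety then restricts how that quadratic rule can vary from one orbit to the next.

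\begin{proof}
Proposition~\ref{suff} shows that (c) implies (b), and (b) implies (a) because $H_2$ is an entropy. Suppose now that $S$ is cautious or bold.

{\em Step 1: ties on orbits.} Let $\Omega^*$ be the set of forecasts with distinct entries. For almost every $f\in\Omega^*$, the potential is differentiable at all points of the orbit of $f$. If $g,g'$ lie in such an orbit, then $(1-\varepsilon)g'+\varepsilon u\prec g$. Letting $\varepsilon\downarrow0$ gives $\Delta(g,g')\ge0$ in the cautious case and $\Delta(g,g')\le0$ in the bold case. Since $\Delta$ is antisymmetric, it vanishes on the orbit. Propositions~\ref{ties} and~\ref{geom}(a) give a unique symmetric $A(f)$ with
\[
V(\sigma f)=A(f)\,\sigma f\quad\text{for every }\sigma .
\]
Uniqueness gives $A(\sigma f)=A(f)$. Near any point of $\Omega^*$, a fixed choice of $m$ permutations of $f$ forms a basis. Hence $A$ is measurable and locally bounded on $\Omega^*$.

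{\em Step 2: the variation of $A$.} By (\ref{V}), almost everywhere
\[
G(\sigma f)=(\sigma f)\tr A(f)\,\sigma f .
\]
Differentiate along a zero-sum vector $v$ in the sense of distributions on $\Omega^*$. The left side is locally Lipschitz, and by (\ref{V}) its derivative is $2(\sigma v)\tr A(f)\sigma f$. The product rule on the right produces this term and one more. Consequently
\[
M_f\,\partial_vA=0,\qquad\text{where }M_fB=\big((\sigma f)\tr B\,\sigma f\big)_\sigma
\]
defines a linear map $M_f$ on symmetric matrices.

By Proposition~\ref{geom}(a), the kernel of $M_f$ is a line in $\mathrm{span}\{I,J\}$. In particular $M_f$ has constant rank on $\Omega^*$, so its pseudo-inverse $M_f^+$ is smooth in $f$. Let $\Pi$ be a linear projection on symmetric matrices with kernel $\mathrm{span}\{I,J\}$. Then $\Pi=\Pi M_f^+M_f$, and so $\partial_v(\Pi A)=0$ for all $v$. Thus $\Pi A$ is almost everywhere constant on each component of $\Omega^*$. Permutations act transitively on these components, so the constant $A_0$ is the same for all of them. We obtain
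\[
A(f)=A_0+c_1(f)I+c_2(f)J
\]
almost everywhere, with $c_1$ and $c_2$ permutation invariant.

Put $Q(f)=f\tr A_0f$. By (\ref{V}), almost everywhere $G-Q$ equals $c_1(f)\|f\|^2+c_2(f)$ and has gradient $2c_1(f)(f-u)$. Being continuous, it is permutation invariant everywhere. Proposition~\ref{geom}(b) yields $G=Q+\psi(r)$.

{\em Step 3: the profile.} Let $e=(e_1-u)/R$. Then $\psi(t)=(G-Q)(u+te)$ is a convex function plus a quadratic. For $0<b<a<R$ we have $u+be\prec u+ae$, and (\ref{radial}) gives $\Delta(u+ae,u+be)=T(b,a)$ wherever $k(a)$ and $k(b)$ exist. By Proposition~\ref{trap}, $k$ is convex in the cautious case and concave in the bold case. In view of (\ref{origin}), the bold case is complete.

In the cautious case it remains to show that $k(0+)=0$. Let $e'=(e_1-e_2)/\sqrt2$. For small $\varepsilon>0$ we have $u-\varepsilon e'\prec u+2\varepsilon e'$. Formula (\ref{radial}) with $\theta=\pi$ gives
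\[
0\le\Delta(u+2\varepsilon e',u-\varepsilon e')=-\varepsilon k(0+)+o(\varepsilon).
\]
Together with (\ref{origin}), this gives $k(0+)=0$.
\end{proof}

\subsection{Shannon and R\'enyi entropies}
We can now decide, for each entropy, whether any rule has a preference consistent with it.

\begin{proposition}\label{entropy}
Let $H$ be an entropy. A non-quadratic $H$-cautious proper rule exists if and only if there is $a_0\in(0,R)$ such that $H$ is constant on each sphere $\Sigma_a$ with $a_0<a<R$. The same criterion applies to $H$-bold rules. In particular, if $m\ge3$ and $\alpha\ne2$, every $H_\alpha$-cautious or $H_\alpha$-bold proper rule is quadratic.
\end{proposition}
\begin{proof}
Let $S$ be $H$-cautious, so that Proposition~\ref{main}(c) holds. Suppose that $f,g\in\Sigma_a$ satisfy $H(f)>H(g)$. Move $g$ slightly towards $u$, to a radius $b<a$, keeping this inequality. Then $\Delta(f,g)\le0$. Both terms of (\ref{radial}) are non-negative and $\theta\ne0$, so $k(a)/a=k(b)/b$. Call this value $c$. Since $k(t)/t$ is non-decreasing, $k(t)-ct$ vanishes on $[b,a]$ and is non-positive on $(0,b)$. It is also non-negative, being convex and zero on an interval. Hence $k(t)=ct$ on $(0,a]$. If such radii $a$ approach $R$, then $S$ is quadratic. For $H$-bold rules, apply the argument to $-k$.

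Conversely, suppose that $a_0$ exists and take $G=2r^2\pm(r-a_0)_+^2$. These potentials are strictly convex and not quadratic. Their profiles are convex and concave respectively. Let $H(g)>H(f)$. We cannot have $r(g)>\max\{r(f),a_0\}$, since (\ref{sharpen}) would then give $f^t$ on the same sphere as $g$, and $H(f)>H(f^t)=H(g)$. If $r(g)<r(f)$, Proposition~\ref{suff} gives the required sign. In the remaining cases the radii are equal or both at most $a_0$, and $\Delta(f,g)=0$.

Finally, if $m\ge3$, each $\Sigma_a$ with $0<a<R$ contains a point $f$ with distinct entries. Were $H_\alpha$ constant on $\Sigma_a$, its gradient at $f$ would be parallel to $f-u$. Then $x^{\alpha-1}$, or $\log x$ when $\alpha=1$, would agree with an affine function at three distinct points. For $\alpha\ne2$ this function is strictly convex or strictly concave. So $H_\alpha$ is constant on none of these spheres.
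\end{proof}

\subsection{Small errors}
The classification compared forecasts with their permutations, which may be far away. We now show that the obstruction for Shannon entropy is also present for nearby forecasts. A {\em quadric} is a set $\{f:f\tr Bf=0\}$ with $B$ symmetric and non-zero.

Let $m\ge3$. Let $H$ be smooth near $z\in\Omega$, with non-zero gradient and negative definite Hessian at $z$. We do not require permutation invariance. Put $E=H(z)-H$. A {\em chart} is a small neighbourhood of $z$ with smooth coordinates $f=X(t,\xi)$ such that $E(X(t,\xi))=t$. Here $t$ ranges over an open interval and $\xi$ over a ball in $\R^{m-2}$. Write $L_t$ for the level set $E=t$ in the chart. By strict convexity of $E$, each $L_t$ spans $\R^m$.

\begin{proposition}\label{leaf}
Let $S$ be proper, and $H$-cautious or $H$-bold for pairs in a chart. Then $V(f)=A(t)f$ on $L_t$, with $A(t)$ symmetric and continuous in $t$. If $L_{t_0}$ lies in no quadric, then $A$ is constant near $t_0$.
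\end{proposition}
\begin{proof}
Fix $f$ in the chart and $v$ with $\langle\nabla H(f),v\rangle\ne0$. Near $s=0$ the function $H(f+sv)$ is strictly monotone. By (\ref{delta}), Proposition~\ref{trap} applies to $s\mapsto G(f+sv)$, which is therefore differentiable. Such vectors $v$ include a basis. So $G$ is differentiable throughout the chart, and $S$ and $\nabla G$ are continuous there.

If $f,g\in L_t$, moving $g$ to nearby levels on either side and passing to the limit shows that $\Delta(f,g)=0$. Proposition~\ref{ties} supplies $A(t)$. It is continuous because it is determined locally by the values of $V$ at $m$ points $X(t,\xi_j)$.

If $L_{t_0}$ lies in no quadric, we can choose $m(m+1)/2$ points $X_j(t)=X(t,\xi_j)$ such that the linear map
\begin{equation}\label{eval}
B\mapsto\big(X_j(t)\tr B\,X_j(t)\big)_j
\end{equation}
on symmetric matrices is invertible at $t_0$, and hence nearby. It sends $A(t)$ to $(G(X_j(t)))_j$, so $A$ is $C^1$ near $t_0$. Differentiating $G(X_j)=X_j\tr AX_j$ and using (\ref{V}) gives $X_j\tr A'X_j=0$ for all $j$. Thus $A'=0$ near $t_0$.
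\end{proof}

\begin{proposition}\label{local}
Let $m\ge3$, $\alpha\ne2$ and $z\in\Omega$. If a proper rule is $H_\alpha$-cautious or $H_\alpha$-bold for pairs in some neighbourhood of $z$, then its potential is quadratic near $z$.
\end{proposition}
So, wherever a rule is not locally indifferent, it strictly prefers higher Shannon entropy for some arbitrarily close pairs and lower Shannon entropy for others.

\begin{proof}
For $\alpha\ne1$, replace $H_\alpha$ by $H=\sum_if_i^\alpha/(1-\alpha)$, which induces the same order. For $\alpha=1$, take $H=H_1$. Then $H$ is real analytic, has negative definite Hessian, and has $u$ as its only critical point. We use analytic charts.

Let $Z$ be the set of $f\ne u$ such that, near $f$, the level set through $f$ lies in a quadric. By analyticity in $\xi$, the part of $Z$ in a chart is the union of those $L_t$ that lie in quadrics. If some $L_{t_0}$ lies in none, the determinant of (\ref{eval}) is a non-zero analytic function of $t$, and only isolated levels belong to $Z$. So in each chart $Z$ is either everything or a union of isolated levels. Its interior is therefore open and closed in the connected set $\Omega\setminus\{u\}$.

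Suppose that $Z=\Omega\setminus\{u\}$. A level set close to $u$ is a connected analytic hypersurface meeting every ray from $u$. By analytic continuation it lies in a single quadric. It contains the orbit of a point with distinct entries, so by Proposition~\ref{geom}(a) it is a sphere $\Sigma_a$. This contradicts the last paragraph of the proof of Proposition~\ref{entropy}.

Hence only isolated levels of any chart lie in quadrics. If $z\ne u$, the continuous function $A$ of Proposition~\ref{leaf} is locally constant off a discrete set. It is therefore constant, and $G$ is quadratic in the chart. If $z=u$, this shows that $G$ is locally quadratic on a punctured ball about $u$. The punctured ball is connected and $G$ is continuous, so $G$ is quadratic on the ball.
\end{proof}

For a general measure of uncertainty, the shape of the level sets is the only local obstruction.

\begin{proposition}\label{quadric}
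Let $m\ge3$, and let $H$ be smooth near $z$, with non-zero gradient and negative definite Hessian at $z$. The following are equivalent:
\begin{enumerate}
\item[(a)] some proper rule has $\Delta(f,g)>0$ for all $f,g$ near $z$ with $H(g)>H(f)$;
\item[(b)] some proper rule has $\Delta(f,g)<0$ for all such pairs;
\item[(c)] in some chart about $z$, every level set of $H$ lies in a quadric.
\end{enumerate}
\end{proposition}
\begin{proof}
If (c) fails, Proposition~\ref{leaf} shows that a rule as in (a) or (b) is indifferent on an open subset of every small chart. This is a contradiction.

Assume (c), and let $q$ be a quadratic vanishing on $L_t$. If $\nabla q(y)=0$ at some $y\in L_t$, then $q$ vanishes on every line joining $y$ to another point of $L_t$. By strict convexity of $E$, such a line crosses $L_t$ transversally. These lines therefore cover an open set, and $q=0$. Thus $q$ is determined by its normal derivative at $y$, and the quadratics vanishing on $L_t$ form a one-dimensional space. The same is true after shrinking the chart. This space is then the kernel of the smoothly varying form $q\mapsto\int q(X(t,\xi))^2\,\ud\xi$, so it has a generator $q_t$ that is smooth in $t$. Write
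\[
q_t(f)=(E(f)-t)\,\rho(t,f)
\]
with $\rho$ smooth. Since $\nabla q_0(z)\ne0$, we may normalise so that $\rho(0,z)=1$. Replacing $q_t$ by $e^{\lambda t}q_t$ makes $\partial_t\rho(0,z)$ as large as we wish and leaves $\rho(0,\cdot)$ unchanged.

Define $G_0(f)=\int_0^{E(f)}q_t(f)\,\ud t$, so that $\nabla G_0(f)=\int_0^{E(f)}\nabla q_t(f)\,\ud t$. Let $\Delta_0$ be the right side of (\ref{delta}) for $G_0$. Take $f,g$ with $a=E(f)>b=E(g)$, and put $v=f-g$ and $\delta=a-b$. The quadratic $\int_0^bq_t\,\ud t$ contributes nothing to $\Delta_0(f,g)$. Hence
\begin{align*}
2\Delta_0(f,g)&=\int_b^a\left[\langle\nabla q_t(f),v\rangle-2q_t(f)\right]\ud t
=\int_b^a\left[\tfrac12D^2q_t(v,v)-q_t(f)-q_t(g)\right]\ud t\\
&=\frac12\int_b^aD^2q_t(v,v)\,\ud t+\int_0^\delta s\,[\rho(b+s,g)-\rho(a-s,f)]\,\ud s .
\end{align*}
Let $f,g\to z$, and put $\ell=\langle\nabla E(z),v\rangle$ and $\eta=\langle\nabla_f\rho(0,z),v\rangle$. Then $\delta=\ell+o(\|v\|)$ and $D^2q_0(v,v)=D^2E(z)(v,v)+2\ell\eta$. The last bracket above equals $(2s-\delta)\partial_t\rho(0,z)-\eta+o(\|v\|)$, uniformly in $s$. Therefore
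\[
\frac{2\Delta_0(f,g)}{\delta}=\frac12D^2E(z)(v,v)+\frac12\ell\eta+\frac16\,\partial_t\rho(0,z)\,\ell^2+o(\|v\|^2).
\]
The quadratic form in $v$ on the right is positive definite once $\partial_t\rho(0,z)$ is large. With that choice fixed, $\Delta_0(f,g)>0$ for all such pairs near $z$.

Multiply $G_0$ by a smooth cutoff supported in the chart and equal to one near $z$. For large $C$, the functions $C\|f\|^2\pm G_0$ are then strictly convex on $\Omega$. They give strictly proper rules satisfying (a) and (b) respectively.
\end{proof}

\subsection{The logarithmic scoring rule}
For the logarithmic score $S(f)_j=-\log f_j$ we have
\begin{equation}\label{log}
\Delta(p+\gamma,p-\gamma)=\sum_ip_i\log\frac{p_i-\gamma_i}{p_i+\gamma_i}.
\end{equation}
With three categories this score can reject even the uniform forecast:
\begin{equation}\label{example}
\Delta\big((\tfrac14,\tfrac12,\tfrac14),(\tfrac13,\tfrac13,\tfrac13)\big)=\frac1{12}\log\frac{2^{19}}{3^{12}}=\frac1{12}\log\frac{524288}{531441}<0 .
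\end{equation}
The next proposition identifies the ways of flattening a forecast that it always favours.

\begin{proposition}\label{pairs}
Let $K$ be doubly stochastic. The logarithmic score satisfies $\Delta(f,Kf)\ge0$ for all $f\in\Omega$ if and only if, after relabelling the categories, $K$ is block diagonal with blocks of size at most two.
\end{proposition}
\begin{proof}
A doubly stochastic matrix is a direct sum of irreducible ones, and $f$ and $Kf$ give equal mass to each block. The sum (\ref{log}) is additive over blocks and homogeneous of degree one. A block of size one contributes zero. A block of size two contributes a non-negative amount, because the binary logarithmic score is cautious.

On an irreducible block, the kernel of $I-K$ consists of the constant vectors, so $I-K$ is invertible on the vectors with zero sum. If such a block contains categories $1,2,3$, choose a zero-sum $v$ with $(I-K)v=2(2e_1-e_2-e_3)$. For $f=u+\varepsilon v$, the pair $(f,Kf)$ has $\gamma=\varepsilon(2e_1-e_2-e_3)$ and $p=u+O(\varepsilon)$. Expanding (\ref{log}) gives
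\[
\Delta(f,Kf)=-\frac23\sum_i\frac{\gamma_i^3}{p_i^2}+O(\varepsilon^5)=-4m^2\varepsilon^3+O(\varepsilon^4),
\]
which is negative for small $\varepsilon>0$.
\end{proof}

One might hope that some index other than an entropy explains the choices of the logarithmic score. This too is impossible.

\begin{proposition}\label{cycle}
Let $m\ge3$, and let $S$ be proper with $S(\sigma f)=\sigma S(f)$ for all permutations $\sigma$. If $G$ is not a function of $r$, there are forecasts $f,g,h$ with $\Delta(f,g)=\Delta(g,h)=\Delta(h,f)>0$.
\end{proposition}
For such a rule, no function takes a strictly larger value at the preferred forecast of every pair. The logarithmic score is an example, since Shannon entropy is not a function of $r$.

\begin{proof}
Let $\sigma$ permute three categories cyclically. By invariance,
\[
\Delta(f,\sigma f)=\Delta(\sigma f,\sigma^2f)=\Delta(\sigma^2f,f)=\tfrac12\langle S(f),\sigma f-\sigma^{-1}f\rangle .
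\]
If this number is ever non-zero, one orientation of the cycle proves the claim. Up to sign, the inner product is the determinant with rows $(1,f_i,S(f)_i)$, where $i$ runs over the three categories. If all these determinants vanish, then the points $(f_i,S(f)_i)$ lie on a non-vertical line whenever $f$ has distinct entries. Then $\nabla G(f)$ is a multiple of $f-u$, and Proposition~\ref{geom}(b) makes $G$ a function of $r$.
\end{proof}

\section{Density Forecasts}\label{sec:dens}
We now consider densities on $\R$, with the inner product and norm of $L^2$. Define $g\prec f$ by replacing the sums in (\ref{major}) by integrals, and define $H_\alpha$ in the same way. We keep the definitions of $\Delta$ and of cautious and bold rules. Since $\|f\|^2=2\int_0^\infty\!\int(f(x)-t)_+\,\ud x\,\ud t$ and the inner integral is continuous in $t$, the relation $g\prec f$ still implies $\|g\|<\|f\|$.

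Divide $[-n,n)$ into cells of length $2^{-n}$. Let $\Omega_n$ be the set of densities that are positive and constant on each cell and vanish elsewhere. Let $\mathcal F$ be a convex class of square integrable densities containing every $\Omega_n$.

\subsection{Arbitrary scoring rules}
We consider proper rules on $\mathcal F$ whose expected scores are finite and which satisfy the following approximation condition.
\begin{enumerate}
\item[(C)] For all $f,g\in\mathcal F$ there are $f_n,g_n\in\Omega_n$ with $f_n\to f$ and $g_n\to g$ in $L^2$, and $\Delta(f_n,g_n)\to\Delta(f,g)$.
\end{enumerate}
On densities with finite mean, (C) holds whenever $S(f,p)$ is jointly continuous for the norm $\|f\|+\int(1+|x|)|f(x)|\,\ud x$. This includes the quadratic score, the spherical score and the Continuous Ranked Probability Score (CRPS).

For a continuous $k$ on $(0,\infty)$, let $\Delta_k(f,g)$ be the right side of (\ref{radial}) with $a=\|f\|$, $b=\|g\|$ and $\theta$ the angle between $f$ and $g$. It is the value of (\ref{delta}) for the function $\psi(\|f\|)$ with $\psi'=k$.

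\begin{proposition}\label{dens}
For a proper rule on $\mathcal F$ with finite expected scores that satisfies (C), the following are equivalent: (a) it is cautious; (b) it is $H_2$-cautious; (c) $\Delta=\Delta_k$ for a convex profile $k$ on $(0,\infty)$. The same holds for bold rules and concave profiles. If $\alpha\ne2$ and the rule is $H_\alpha$-cautious or $H_\alpha$-bold on each $\Omega_n$, then $\Delta=0$ on $\mathcal F\times\mathcal F$.
\end{proposition}
\begin{proof}
Averaging the score over each cell makes its restriction to $\Omega_n$ a proper categorical rule. The last assertion follows from Proposition~\ref{entropy} and (C). The signs of the two terms in (\ref{radial}) show that (c) implies (b), and we noted above that (b) implies (a).

Assume (a), and put $c_n=1/(2n)$. On $\Omega_n$ we have $\|f\|^2=c_n+2^nr^2$, where $r$ is computed from the cell probabilities. Proposition~\ref{main} gives
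\begin{equation}\label{level}
G(f)=Q_n(f)+\phi_n(\|f\|^2),\qquad f\in\Omega_n .
\end{equation}
Here $Q_n$ is quadratic, $\phi_n$ is continuous on $[c_n,2^n)$ and $C^1$ in its interior, and $t\mapsto2t\phi_n'(c_n+t^2)$ is a convex profile.

The potential is continuous along segments. Indeed, for $p_s=(1-s)p+sq$,
\[
-S(p,p_s)\le G(p_s)\le(1-s)G(p)+sG(q),
\]
and both bounds tend to $G(p)$ as $s\downarrow0$. Now $\Omega_n$ lies in the closure of $\Omega_{n+1}$, and $[c_n,2^n)\subset(c_{n+1},2^{n+1})$. So (\ref{level}) with index $n+1$ also holds on $\Omega_n$. It follows that $(\phi_{n+1}-\phi_n)(\|f\|^2)$ is a permutation invariant quadratic on $\Omega_n$, and hence an affine function of $\|f\|^2$. Transfer this affine function from $\phi_{n+1}$ to $Q_{n+1}$. The profile changes by a multiple of $t$ and remains a convex profile. By induction, we may take all the $\phi_n$ to be restrictions of one $C^1$ function $\phi$ on $(0,\infty)$.

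The function $k(t)=2t\phi'(t^2)$ is the pointwise limit of the convex profiles $2t\phi'(c_n+t^2)$, whose domains exhaust $(0,\infty)$. It is therefore a convex profile. By (\ref{delta}) and (\ref{level}), $\Delta=\Delta_k$ on each $\Omega_n\times\Omega_n$. Since $\Delta_k$ is continuous in $L^2$, condition (C) extends the identity to $\mathcal F$. The bold case is identical.
\end{proof}

The spherical score has $k=1$, so that $\Delta(f,g)=\frac12(1-\cos\theta)(\|g\|-\|f\|)$. The sign of this expression can also be read from a calculation of \citet[Section 3.3]{machete}. The density version of (\ref{quartic}) has $k(t)=4t^3$ and makes the opposite choice on every pair with unequal norms.

\subsection{The logarithmic scoring rule}
The logarithmic score can have infinite expectation, so Proposition~\ref{dens} does not cover it. Its restriction to each $\Omega_n$ is covered by Section~\ref{sec:cat}, and it is neither cautious nor bold. Reading the vectors in (\ref{example}) as heights on three adjacent unit intervals shows that it can prefer the sharper of two symmetric unimodal densities.

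Under the density hypotheses of \citet{machete}, the error is odd, and $\gamma(x)\ge0$ and $p(x)\ge p(-x)$ for $x<0$. With $f_\pm=p\pm\gamma$, the pair $(f_-(x),f_-(-x))$ is then a convex combination of $(f_+(x),f_+(-x))$ and its reversal. His inequality is the integral of the binary inequality over these pairs. Proposition~\ref{pairs} shows that it has no counterpart for mixing within groups of three or more points.

\subsection{The scaled Continuous Ranked Probability Score}
Proposition~\ref{quadric} suggests measuring uncertainty by a quadratic functional. One that respects the order of the real line is the Gini mean difference $\mu(f,f)$, where $\mu(f,g)=\iint|x-y|f(x)g(y)\,\ud x\,\ud y$. The CRPS itself is indifferent. \citet{bw} introduced a proper variant, the scaled CRPS, in order to obtain local scale invariance. As a loss, it has expectation
\[
S(f,p)=\frac{\mu(f,p)}{\mu(f,f)}+\frac12\log\mu(f,f).
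\]

\begin{proposition}
Let $f,g$ be densities with finite means, and suppose that $s=\log[\mu(g,g)/\mu(f,f)]$ is positive. Then the scaled CRPS satisfies $\Delta(f,g)\ge\frac12(\sinh s-s)>0$.
\end{proposition}
\begin{proof}
Put $a=\mu(f,f)$, $b=\mu(g,g)$ and $c=\mu(f,g)$. The quantity $2c-a-b$ is twice the squared $L^2$ distance between the two distribution functions, so $c\ge(a+b)/2$. Hence
\[
2\Delta(f,g)=c\left(\frac1a-\frac1b\right)-s\ge\frac12\left(\frac ba-\frac ab\right)-s=\sinh s-s .
\]
\end{proof}

\section{Discussion and Conclusions}\label{sec:disc}
We have classified the proper scoring rules that, faced with opposite errors, consistently favour the flatter forecast or the sharper one. Apart from a quadratic term, which never affects the comparison, each is described by one function of one variable. The rule is cautious when that function is a convex profile and bold when it is a concave profile. The categorical classification uses propriety alone. The version for densities also assumes finite expected scores and condition (C).

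The logarithmic and spherical scores are opposites for binary forecasts, but they generalise differently. The spherical score remains bold for any number of categories. The logarithmic score favours flattening within disjoint pairs of outcomes, and beyond that its choices can form cycles. Changing the rule cannot produce a consistent preference for Shannon entropy, even when only small errors matter.

A user who wants a guaranteed preference should therefore choose the measure of uncertainty together with the rule. For unordered categories, the rule (\ref{quartic}) always favours higher R\'enyi entropy of order two, and the spherical score always favours lower. For a real-valued outcome, the scaled CRPS always favours the larger Gini mean difference. These guarantees concern errors that are opposite in probability or density. Errors that are opposite in a model parameter, as in \citet{brt}, form a different comparison and can be ranked differently.

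\end{document}
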